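# AN ELEMENTARY PROOF OF THE MEGIDDO–KOJIMA THEOREM IN NONLINEAR COMPLEMENTARITY THEORY

Claude

*Autonomous unpublished manuscript*

Global unique solvability (GUS) of a complementarity problem means that there is exactly one solution, whatever constant vector is added to the underlying mapping. Megiddo and Kojima proved this property for differentiable mappings whose Jacobian matrices have ratios of successive principal minors bounded below by a positive constant.

A short proof of their theorem is given, without assuming continuity of the Jacobian matrix. Existence and uniqueness follow together from Cramer's rule, compactness and the intermediate value theorem. The proof needs no global univalence theorem, fixed point theorem or invariance of domain.

The same argument yields Moré's theorem on continuous uniform P-functions and the Gale–Nikaido theorem for P-matrix Jacobians on rectangles.

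## 1. Introduction

Our subject is the following problem, in which $f$ is a continuous mapping from the nonnegative orthant $\mathbf R^n_+$ into $\mathbf R^n$.

**Problem 1.1** (The complementarity problem (CP) of $f$). Solve the system $z\ge 0$, $f(z)\ge 0$, $z^{\mathrm T}f(z)=0$.

**Definition 1.2** ([10]). The CP of $f$ is *globally uniquely solvable* (GUS) when each of the mappings $f(\cdot)+q$, $q\in\mathbf R^n$, has a CP with exactly one solution.

For affine $f$, this property is equivalent to positivity of all principal minors of the matrix of $f$ (Samelson, Thrall and Wesler [15]). For differentiable $f$, let $J_S(z)$ be the principal minor of the Jacobian matrix $Df(z)$ with index set $S$, and put $J_\emptyset=1$. The following nonlinear results are classical.

**Theorem 1.3** (Cottle's condition). *If $f:\mathbf R^n_+\to\mathbf R^n$ is differentiable and, for some $0<\delta<1$, we have $\delta\le J_S(z)\le\delta^{-1}$ for all $S$ and $z$, then the CP of $f$ is GUS.*

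Cottle [1] obtained existence under additional assumptions of nondegeneracy and continuous differentiability. Uniqueness is due to Moré [11], and the form above is [10, Th. 3.3].

**Theorem 1.4** (Moré's condition [11]). *If $f:\mathbf R^n_+\to\mathbf R^n$ is continuous and is a uniform P-function, that is, for some $\gamma>0$,*

$$\max_j\,(z_j-z'_j)\,[f_j(z)-f_j(z')]\ge\gamma\|z-z'\|^2\qquad(z,z'\in\mathbf R^n_+),\tag{1.1}$$

*then the CP of $f$ is GUS.*

Megiddo and Kojima found a condition that contains Cottle's (take $\epsilon=\delta^2$ below) and also the differentiable case of Moré's. We regard it as the main theorem of their paper, and our purpose is to simplify its proof.

**Theorem 1.5** (Megiddo and Kojima's ratio condition). *Let $f:\mathbf R^n_+\to\mathbf R^n$ be differentiable. Assume that, for some $\epsilon>0$,*

$$J_{S\cup\{k\}}(z)\ge\epsilon\,J_S(z)\tag{1.2}$$

*whenever $z\in\mathbf R^n_+$, $1\le k\le n$ and $S\subset\{1,\dots,k-1\}$. Then the CP of $f$ is GUS.*

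This is [10, Th. 3.4] in the stronger form of [10, Remark 3.5]. The original proof has three parts. Uniqueness is derived from the univalence theory of Gale and Nikaido [6]. Continuity of an implicitly defined curve is then deduced from uniqueness, by two applications of invariance of domain. Finally, a slope estimate along that curve gives existence.

The later approaches known to us do not give an elementary proof of the full statement. The homeomorphism theorems of Kojima and Saigal [8] concern piecewise continuously differentiable mappings. The regularization theory of Facchinei and Kanzow [3] and of Ravindran and Gowda [13] starts from the global $\mathrm P_0$-function property. To obtain that property from the minors, one first needs an argument of Gale–Nikaido type.

We show that the slope estimate alone is enough. The induction is arranged so that the variables not yet eliminated remain as parameters. Continuity of the curve is then part of the induction hypothesis, and the estimate gives uniqueness as well as existence. The estimate is also needed along only one sequence at each point, which reduces it to Cramer's rule.

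Successive elimination governed by leading principal minors is an old idea. It was proposed by Samuelson [16], whose hypothesis of mere positivity proved insufficient [6]. It was carried out under uniform bounds by Nikaido [12], on whom [10] builds. Closest to our argument are the ratio theorems of Fujisawa and Kuh for continuously differentiable mappings [4] and for piecewise linear mappings [5]. Lemma 2.3 below is a derivative-free form of this elimination, written as a factorization into primitive mappings (compare [14, Th. 10.7]). The extension $F$ and the expression of the slope as a quotient of minors are taken from [10]. Our contribution is to combine these ideas so that the first two parts of the original proof disappear.

The proof is complete in Sections 2 and 3. Section 4 gives two further applications. Section 5 separately shortens the proof of one of the topological characterizations in [10]; it is the only place where invariance of domain is used.

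## 2. Preliminaries

Put $[k]=\{1,\dots,k\}$ and $[0]=\emptyset$. For $S\subset[n]$, let $Q^S$ be the closed orthant in which $x_j\ge0$ for $j\in S$ and $x_j\le0$ for $j\notin S$. Differentiability of $f$ means that, at each point $z$ of its domain,

$$f(z')-f(z)=Df(z)(z'-z)+o(\|z'-z\|)$$

as $z'$ tends to $z$ within the domain.

Write $x_j^+=\max(x_j,0)$ and $x_j^-=\min(x_j,0)$. Following [10], we extend $f:\mathbf R^n_+\to\mathbf R^n$ to the continuous mapping

$$F(x)=f(x^+)+x^-\qquad(x\in\mathbf R^n).\tag{2.1}$$

**Lemma 2.1** ([10]). *The mapping $x\mapsto x^+$ takes $F^{-1}(-q)$ bijectively onto the solution set of the CP of $f(\cdot)+q$. Hence the CP of $f$ is GUS exactly when $F$ is a bijection of $\mathbf R^n$.*

**Proof.** If $F(x)=-q$, then $f(x^+)+q=-x^-$. This vector is nonnegative and orthogonal to $x^+$, so $x^+$ is a solution. The same equation shows that $x^+$ determines $x$. Conversely, let $z$ be a solution and put $w=f(z)+q$. Then $x=z-w$ has $x^+=z$ and $x^-=-w$, so $F(x)=-q$. ∎

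In the rest of this section, $F$ may be any continuous mapping of $\mathbf R^n$ into itself.

**Definition 2.2.** Let $k\in[n]$. A *$k$-curve* of $F$ is a continuous mapping $x:\mathbf R\to\mathbf R^n$ such that $x_k(t)=t$, while $F_j(x(t))$ for $j<k$ and $x_j(t)$ for $j>k$ are constant.

**Lemma 2.3.** *Let $F:\mathbf R^n\to\mathbf R^n$ be continuous. Assume that, for every $k$ and every $k$-curve, the function $\psi(t)=F_k(x(t))$ is an increasing bijection of $\mathbf R$. Then $F$ is a homeomorphism of $\mathbf R^n$ onto itself.*

**Proof.** Put

$$H_k(x)=(F_1(x),\dots,F_k(x),x_{k+1},\dots,x_n),$$

so that $H_0$ is the identity and $H_n=F$. Suppose that $H_{k-1}$ is a homeomorphism onto $\mathbf R^n$. Write points as $(t,p)$, where $t$ is the $k$-th coordinate and $p$ lists the others. Since $H_k$ and $H_{k-1}$ differ only in the $k$-th component,

$$H_k\circ H_{k-1}^{-1}(t,p)=(g(t,p),p),\tag{2.2}$$

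where $g=F_k\circ H_{k-1}^{-1}$ is continuous.

For fixed $p$, the mapping $t\mapsto H_{k-1}^{-1}(t,p)$ is a $k$-curve. Thus $g(\cdot,p)$ is an increasing bijection of $\mathbf R$, and (2.2) has an inverse $(s,p)\mapsto(\tau(s,p),p)$. The function $\tau$ is continuous, because each set

$$\{(s,p):a<\tau(s,p)<b\}=\{(s,p):g(a,p)<s<g(b,p)\}$$

is open. So (2.2) is a homeomorphism onto $\mathbf R^n$, and therefore so is $H_k$. ∎

## 3. On the sufficiency of the ratio condition

The next statement contains Theorem 1.5, and hence Theorem 1.3. It requires (1.2) only at the points where the proof uses it.

**Theorem 3.1.** *Let $f:\mathbf R^n_+\to\mathbf R^n$ be differentiable and let $\epsilon>0$. Assume that (1.2) holds for all $k\in[n]$, all $S\subset[k-1]$, and all $z\in\mathbf R^n_+$ with $z_j=0$ for $j\in[k-1]\setminus S$. Then the extension (2.1) is a homeomorphism of $\mathbf R^n$ onto itself. Consequently the CP of $f$ is GUS, and the solution depends continuously on $q$.*

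**Proof.** Fix $c$ with $0<c<\min(\epsilon,1)$.

(a) *The minors.* Let $x\in Q^S$. The mappings $y\mapsto y^+$ and $y\mapsto y^-$ are linear on $Q^S$, so

$$F(y)-F(x)=M(y-x)+o(\|y-x\|)\qquad(y\to x,\ y\in Q^S).\tag{3.1}$$

Here the $j$-th column of $M$ is that of $Df(x^+)$ if $j\in S$, and is the $j$-th unit vector otherwise. Let $M_k$ be the leading $k\times k$ block of $M$, and put $d_k=\det M_k$, $d_0=1$. Expansion along the unit columns gives $d_k=J_{S\cap[k]}(x^+)$.

If $k\notin S$, then $d_k=d_{k-1}$. If $k\in S$, then $d_k\ge\epsilon d_{k-1}$ by hypothesis, since $x_j^+=0$ for $j\notin S$. Therefore

$$d_k>0,\qquad d_k/d_{k-1}>c\qquad(k\in[n]).\tag{3.2}$$

(b) *The slope.* Let $x(\cdot)$ be a $k$-curve, put $\psi(\cdot)=F_k(x(\cdot))$, and fix $t\in\mathbf R$. Take $t_m>t$ with $t_m\to t$. The numbers $r_m=\|x(t_m)-x(t)\|$ are positive and tend to zero. After passing to a subsequence, all the points $x(t_m)$ lie in one orthant $Q^S$, and $[x(t_m)-x(t)]/r_m$ tends to a unit vector $v$. Since $Q^S$ is closed, it contains $x(t)$, and (3.1) at this point gives

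$$[F(x(t_m))-F(x(t))]/r_m\to w:=Mv.$$

By Definition 2.2, $v_j=0$ for $j>k$ and $w_j=0$ for $j<k$. Hence

$$M_k(v_1,\dots,v_k)^{\mathrm T}=(0,\dots,0,w_k)^{\mathrm T}.$$

As $M_k$ is nonsingular and $(v_1,\dots,v_k)\neq0$, we have $w_k\ne0$. Cramer's rule gives $v_k=w_kd_{k-1}/d_k\ne0$. Since $v_k=\lim\,(t_m-t)/r_m$, it follows that

$$\frac{\psi(t_m)-\psi(t)}{t_m-t}\ \longrightarrow\ \frac{w_k}{v_k}=\frac{d_k}{d_{k-1}}>c.\tag{3.3}$$

(c) *Conclusion.* Let $a<b$. The continuous function $\psi(t)-ct$ attains a maximum on $[a,b]$. By (3.3), it cannot do so at any $t<b$. Thus

$$\psi(b)-\psi(a)>c\,(b-a).\tag{3.4}$$

So $\psi$ is strictly increasing and unbounded in both directions. By the intermediate value theorem, it is a bijection of $\mathbf R$. Lemma 2.3 now shows that $F$ is a homeomorphism onto $\mathbf R^n$. By Lemma 2.1, the CP of $f(\cdot)+q$ has the single solution $(F^{-1}(-q))^+$, which is continuous in $q$. ∎

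## 4. Two further applications

Lemma 2.3 involves no derivatives, so it also covers Moré's condition for mappings that are only continuous.

**Proof of Theorem 1.4.** Take a $k$-curve of the extension (2.1) and numbers $a<b$. Put

$$u=x(b)^+-x(a)^+,\qquad v=x(b)^--x(a)^-,\qquad \Delta=f(x(b)^+)-f(x(a)^+).$$

Then $u_jv_j\ge0$ for all $j$, and $u_k,v_k$ are nonnegative with sum $b-a$. For $j<k$ we have $\Delta_j=-v_j$, and for $j>k$ we have $u_j=0$. Hence $u_j\Delta_j\le0$ for all $j\ne k$.

If $u\neq0$, then (1.1) forces $u_k\Delta_k\ge\gamma\|u\|^2>0$, and so $\Delta_k\ge\gamma u_k$. The last inequality also holds if $u=0$, since then $\Delta=0$. Thus

$$\psi(b)-\psi(a)=\Delta_k+v_k\ge\min(\gamma,1)\,(b-a).$$

So the continuous function $\psi$ is an increasing bijection of $\mathbf R$, and Lemmas 2.3 and 2.1 apply. ∎

The univalence theorem on which the original proof rests is itself a consequence of the argument of Section 3. The extension by projection used below appears, together with degree theory, in Mas-Colell [9].

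**Theorem 4.1** (Gale and Nikaido [6]). *Let $B=\prod_j[a_j,b_j]$, where $a_j<b_j$ are real numbers. If $f:B\to\mathbf R^n$ is differentiable and all principal minors of $Df$ are positive throughout $B$, then $f$ is univalent (one-to-one).*

**Proof.** Let $\pi$ be the nearest-point projection onto $B$, and put $F(x)=f(\pi x)+x-\pi x$. The hyperplanes $x_j=a_j$ and $x_j=b_j$ divide $\mathbf R^n$ into $3^n$ closed cells. On each cell, $\pi$ preserves the coordinates in some set $S$ and makes the others constant. So (3.1) holds on that cell, with $Df(\pi x)$ in place of $Df(x^+)$, and $d_k=J_{S\cap[k]}(\pi x)>0$.

Part (b) above now applies with cells in place of orthants and with $c=0$, and so does the derivation of (3.4). Thus $\psi$ is strictly increasing along every $k$-curve. Also $F(x)-x=f(\pi x)-\pi x$ is bounded, so $\psi(t)-t$ is bounded and $\psi$ maps onto $\mathbf R$. By Lemma 2.3, $F$ is univalent, and $f$ is its restriction to $B$. ∎

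The statement extends to open or unbounded rectangles, since any two of their points lie in a compact subrectangle.

## 5. A necessary and sufficient condition

Megiddo and Kojima also characterize the GUS property for continuous mappings. Their proof of the following theorem is an induction on the number of zero coordinates of a pair of points. That induction can be omitted. Like them, we use *invariance of domain* [2, p. 303]: a continuous univalent mapping from an open subset of $\mathbf R^m$ into $\mathbf R^m$ takes open sets to open sets.

For nonempty $S\subset[n]$, the *principal subfunction* $f_S:\mathbf R^S_+\to\mathbf R^S$ is obtained from $f$ by setting the variables outside $S$ equal to zero and keeping the components in $S$.

**Theorem 5.1** ([10, Th. 5.2]). *Let $f:\mathbf R^n_+\to\mathbf R^n$ be continuous, with extension (2.1). The CP of $f$ is GUS if and only if*

(i) *every $f_S$ is univalent, and*

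(ii) *some homeomorphism $G$ of $\mathbf R^n$ onto itself satisfies $G(Q^S)=F(Q^S)$ for all $S\subset[n]$.*

**Proof.** On $Q^S$, the components of $F$ in $S$ are given by $f_S$. Each remaining component is $x_j$ plus a function of the variables in $S$, where $x_j$ is an arbitrary nonpositive number. Hence (i) holds exactly when $F$ is univalent on every orthant.

If the CP is GUS, then $F$ is bijective by Lemma 2.1, and is a homeomorphism by invariance of domain. So (i) holds, and (ii) holds with $G=F$.

Conversely, (i) and (ii) say that the continuous mapping $h=G^{-1}\circ F$ takes each orthant bijectively onto itself. In particular, $h$ is onto. Given $x$, let $\Phi$ be the intersection of all orthants containing $x$. The relative interior of $\Phi$ consists of the points whose coordinates have the same signs ($+$, $0$ or $-$) as those of $x$. Since $h$ maps $\Phi$ univalently into itself, invariance of domain in the linear span of $\Phi$ places $h(x)$ in this relative interior. (For $x=0$ this is immediate.)

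Thus $h$ preserves signs. If $h(x)=h(y)$, then $x$ and $y$ lie in a common orthant, and so $x=y$. Therefore $F=G\circ h$ is bijective, and Lemma 2.1 applies. ∎

## 6. An example

**Example 6.1** (Theorem 3.1 allows negative principal minors). Let

$$f(z_1,z_2)=\bigl(z_1-z_2,\ z_2+(z_1-z_2)^2\bigr).$$

Then $J_{\{1\}}=J_{\{1,2\}}=1$ everywhere, while $J_{\{2\}}(z)=1-2(z_1-z_2)$. Theorem 3.1 requires a lower bound for $J_{\{2\}}$ only on the half-line $z_1=0$, $z_2\ge0$, where $J_{\{2\}}\ge1$. So the theorem applies with $\epsilon=1$, and the CP of $f$ is GUS. On the other hand $J_{\{2\}}(1,0)=-1$, so neither the hypothesis of Theorem 1.5 nor that of Gale and Nikaido holds on $\mathbf R^2_+$.

## 7. Concluding remarks

The uniform P-property and the positively bounded Jacobian condition are commonly quoted as two separate criteria for the GUS property (see, for example, [7, Section 6]). Sections 3 and 4 show that they work for the same reason. Once the first $k-1$ equations of $F(x)=-q$ have been solved for the first $k-1$ variables, the left side of the $k$-th equation increases in $x_k$ at a rate bounded away from zero.

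Lemma 2.3 gives only a sufficient condition. We do not claim that it replaces the topological arguments behind the general criteria for continuous mappings in [10], such as Theorems 2.3 and 3.1 there.
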